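# Optimal Generalization of Quantum Classifiers: a Measured-Information Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many labelled examples are needed to learn the best measurement for classifying quantum states $\rho(x)$? Banchi, Pereira and Pirandola gave an upper bound in terms of the Rényi mutual information $I_2(X{:}Q)$. Here we determine the minimax generalization error, up to universal constants, for every embedding, input distribution, sample size and number of classes, both in expectation and with high probability. The answer is a measured Rényi information, smoothed in a norm that tests all inputs with the same observable. It never exceeds the earlier bound and does not depend on the number of classes. It can be exponentially small in the number of qubits when the usual Rényi bounds are vacuous and every empirical risk minimizer has constant error. The optimal learner uses the input distribution, which can be replaced by unlabelled data. For empirical risk minimization, which uses neither, we give a bound that is optimal up to a constant among those concave in the input distribution. Finally, we show that the accessible Rényi information alone controls the minimax error, at the sharp rate $T^{-1/4}$ in the number of examples $T$.

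## I. Introduction

A quantum classifier consists of an embedding $x\mapsto\rho(x)$ and a measurement whose outcome is read as the class of $x$. For a fixed embedding, training means choosing the measurement from $T$ labelled examples. Banchi, Pereira and Pirandola [1, Theorem 1] proved that, for two classes, the measurement with the least training error has generalization error

$$
\mathcal G\le 2\sqrt{\frac{\mathcal B}{T}}+\sqrt{\frac{2\ln(1/\delta)}{T}},\qquad \mathcal B=\Big(\operatorname{Tr}\sqrt{\textstyle\sum_xP(x)\rho(x)^2}\Big)^2=2^{I_2(X:Q)}, \tag{1}
$$

with probability at least $1-\delta$. For $N_C$ classes their first term grows as $\sqrt{N_C}$. The bound has been extended to transfer learning [2], unknown training states [3] and adversarial training [4]. Other works study worst-case dependence on the dimension [5], or the information that an algorithm retains about its data [6, 7].

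The proof of Eq. (1) estimates the trace norm of a random sum of states. Sharper estimates of such sums are known from soft covering and privacy amplification. Cheng and Gao [8] use sandwiched Rényi informations, which give the exact error exponent [9]. Regula and Tomamichel [10] use the smaller measured collision divergence, smoothed in trace distance over Hermitian operators. To our knowledge these are the strongest available tools for tightening Eq. (1). However, they control the deviation between training and testing errors, and they leave open how small the generalization error can be.

Here we answer that question for every embedding. Sec. II fixes the setting. Sec. III states the main result, a pair of matching upper and lower bounds, and then treats unknown input distributions. Sec. IV derives properties of embeddings, including a bound through the accessible information. Sec. V shows that the optimal error can be exponentially smaller than that of empirical risk minimization, so that no sharper analysis of that method could give our result. The theorems are proved in the appendices.

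## II. Supervised classification with a fixed embedding

Inputs $x$ range over a finite set, and the states $\rho(x)$ act on a $D$-dimensional space $Q$. There are $N_C\ge2$ classes, not necessarily equiprobable. The training set $\mathcal T$ consists of $T\ge1$ independent samples $(c_k,x_k)$ from $P(c,x)=P(x)P(c|x)$. We write $\mathbb E_x$ for the average over $P(x)$ and ignore inputs of probability zero.

As in Ref. [1], the risk and the generalization error of a POVM $\Pi=\{\Pi_c\}$ are

$$
R(\Pi)=1-\sum_{c,x}P(c,x)\operatorname{Tr}[\Pi_c\rho(x)],\qquad \mathcal G(\Pi)=R(\Pi)-R(\Pi^*), \tag{2}
$$

where $\Pi^*$ minimizes $R$. Empirical risk minimization returns a POVM $\Pi^{\mathcal T}$ that maximizes $\sum_k\operatorname{Tr}[\Pi_{c_k}\rho(x_k)]$.

More generally, a *learner* is any map, possibly randomized, from training sets to POVMs $\hat\Pi$. The best error that can be guaranteed from the embedding and $P(x)$ is

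$$
\mathcal G_T^*=\inf_{\text{learners}}\ \sup_{P(c|x)}\ \mathbb E\,\mathcal G(\hat\Pi). \tag{3}
$$

The learner in Eq. (3) may depend on $\rho$ and $P(x)$. Lower bounds on $\mathcal G_T^*$ therefore also hold for learners that do not know $P(x)$, or that only receive labelled copies of the states $\rho(x_k)$.

## III. Matching information bounds for supervised learning

### A. Optimal generalization error

A *surrogate* $\tau$ assigns to each input a Hermitian operator $\tau(x)$, which need not be a state. For two such maps let $\langle Z,\tau\rangle=\mathbb E_x\operatorname{Tr}[Z(x)\tau(x)]$. We measure the complexity of a surrogate by

$$
\sqrt{\mathcal B_{\rm M}(\tau)}=\max\big\{\langle Z,\tau\rangle:\ \mathbb E_xZ(x)^2\le\mathbb 1\big\}. \tag{4}
$$

For the embedding itself, $\log_2\mathcal B_{\rm M}(\rho)$ is the measured 2-Rényi mutual information, and $\mathcal B_{\rm M}(\rho)\le\mathcal B$ (Appendix A2).

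The difference $\Delta=\rho-\tau$ can be measured in two norms:

$$
\|\Delta\|_{\rm tr}=\mathbb E_x\max_M\big|\operatorname{Tr}[M\Delta(x)]\big|,\qquad \|\Delta\|_{\rm obs}=\max_M\mathbb E_x\big|\operatorname{Tr}[M\Delta(x)]\big|, \tag{5}
$$

where $-\mathbb 1\le M\le\mathbb 1$. The first is the average trace norm, in which the observable is adapted to $x$. In the second, one observable must serve all inputs, as it does in a classifier. It is an injective tensor norm of the kind that appears in data hiding [11]. We define

$$
\Gamma_T=\min_\tau\Big\{\|\rho-\tau\|_{\rm obs}+\sqrt{\mathcal B_{\rm M}(\tau)/T}\Big\}, \tag{6}
$$

$$
\Lambda_T=\min_\tau\Big\{\|\rho-\tau\|_{\rm tr}+\sqrt{\mathcal B_{\rm M}(\tau)/T}\Big\}. \tag{7}
$$

They satisfy $T^{-1/2}\le\Gamma_T\le\Lambda_T\le\min\{1,\sqrt{\mathcal B/T}\}$.

Our learner picks a minimizer $\tau$ in Eq. (6) and returns

$$
\hat\Pi\in\operatorname*{argmax}_\Pi\ \sum_{k=1}^T\operatorname{clip}\big(\operatorname{Tr}[\Pi_{c_k}\tau(x_k)]\big), \tag{8}
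$$

where $\operatorname{clip}(t)$ is the point of $[0,1]$ nearest to $t$. The following is our main result, proved in Appendix A.

**Theorem 1.** *For every embedding, input distribution, $T\ge1$ and $N_C\ge2$,*

$$
\frac{\Gamma_T}{42}\le\mathcal G_T^*\le2\,\Gamma_T. \tag{9}
$$

*For every $P(c|x)$ and $\delta\in(0,1)$, the learner (8) satisfies, with probability at least $1-\delta$,*

$$
\mathcal G(\hat\Pi)\le2\,\Gamma_T+\sqrt{\frac{2\ln(1/\delta)}{T}}. \tag{10}
$$

*Conversely, for every learner and $0<\delta\le1/10$ there is a $P(c|x)$ such that, with probability greater than $\delta$,*

$$
\mathcal G(\hat\Pi)\ge\frac1{125}\min\Big\{1,\ \Gamma_T+\sqrt{\frac{\ln(1/\delta)}{T}}\Big\}. \tag{11}
$$

Thus $\Gamma_T$ replaces $\sqrt{\mathcal B/T}$ in Eq. (1), with the same constants and for any number of classes. No bound depending only on the embedding, $P(x)$, $T$ and $N_C$ can be better by more than a constant factor.

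Theorem 1 also gives the sample complexity. Let $\mathcal B^\varepsilon$ be the least value of $\mathcal B_{\rm M}(\tau)$ subject to $\|\rho-\tau\|_{\rm obs}\le\varepsilon$. Then $\mathcal G^*_T\le\varepsilon$ holds when $T\ge16\,\mathcal B^{\varepsilon/4}/\varepsilon^2$, and it requires $T\ge\mathcal B^{42\varepsilon}/(42\varepsilon)^2$.

For the lower bound, we turn the dual of Eq. (6) into a Gaussian family of labelling rules on which a good measurement exists but cannot be found from $T$ samples. Building a Gaussian prior from a dual program is an idea used by Juditsky and Nemirovski [12] for linear estimation, where it gives optimality up to logarithms. Related classical characterizations use covering numbers [13, 14] or factorization norms [15]. We avoid losses in the dimension through the truncation method behind the Grothendieck and noncommutative Khintchine inequalities [16, 17].

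### B. Unknown input distribution

The learner (8) needs $P(x)$ in order to choose $\tau$. Under the exact hypotheses of Eq. (1), the relevant quantity is $\Lambda_T$.

**Theorem 2.** *(a) For any number of classes, every empirical risk minimizer satisfies $\mathbb E\,\mathcal G(\Pi^{\mathcal T})\le2\Lambda_T$ and, with probability at least $1-\delta$,*

$$
\mathcal G(\Pi^{\mathcal T})\le2\Lambda_T+\sqrt{\frac{2\ln(1/\delta)}{T}}. \tag{12}
$$

*(b) Fix the embedding and $T$. Then $\Lambda_T$ is concave in the input distribution $P$. Any concave function with $F(P)\ge\mathcal G_T^*(P)$ for all $P$ satisfies $F(P)\ge\Lambda_T(P)/140$ for all $P$.*

For two classes, part (a) is a close analogue of the leftover hash lemma of Ref. [10], to which the Hermitian smoothing of the measured collision divergence is due. What we add is the independence from $N_C$ and the converse (b). Appendix A2 shows that

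$$
\Lambda_T\le\big(2^{I^{\rm M}_\alpha(X:Q)}/T\big)^{1-1/\alpha},\qquad1<\alpha\le2, \tag{13}
$$

where the measured Rényi information $I_\alpha^{\rm M}$ is at most the sandwiched and Petz ones. These Rényi bounds are all concave in $P$, so going substantially below $\Lambda_T$ requires a quantity of a different kind.

Unlabelled data interpolate between the two theorems.

**Theorem 3.** *Suppose that $U\ge T$ independent inputs are available, of which the first $T$ are labelled. Choose $\tau$ by minimizing Eq. (6) for the empirical distribution of all $U$ inputs, and apply the rule (8). Then, for every $P(c,x)$,*

$$
\mathbb E\,\mathcal G(\hat\Pi)\le6\,(\Gamma_T+\Lambda_U). \tag{14}
$$

In particular, the requirement $T\gg\mathcal B$ of Ref. [1] can be moved to the unlabelled inputs. The number of labels is governed by $\Gamma_T$.

## IV. Properties of quantum embeddings

Appendix A2 gives the dual forms

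$$
\begin{aligned}
\Lambda_T&=\max\{\langle Z,\rho\rangle:\ \mathbb E_xZ(x)^2\le\mathbb 1/T,\ \ \|Z(x)\|_\infty\le1\ \text{for all }x\},\\
\Gamma_T&=\max\{\langle Z,\rho\rangle:\ \mathbb E_xZ(x)^2\le\mathbb 1/T,\ \ Z\in\mathcal S\}.
\end{aligned} \tag{15}
$$

Here $\mathcal S$ is the convex hull of the maps $x\mapsto\xi(x)M$ with $|\xi(x)|\le1$ and $-\mathbb 1\le M\le\mathbb 1$.

*Large training sets select the measured information.* For a fixed ensemble and large $T$, the first constraint in Eq. (15) implies the second. Hence $\Gamma_T=\Lambda_T=\sqrt{\mathcal B_{\rm M}(\rho)/T}$ eventually.

*The bound $\mathcal B$ can be loose even for pure states.* Take the $2d$ equiprobable states $\sqrt{1-p}\,|0\rangle\pm\sqrt p\,|j\rangle$, with $1\le j\le d$ and $p=d^{-1/2}$. Then $\mathcal B=(\sqrt{1-p}+\sqrt{pd})^2\ge\sqrt d$. Lemma 1 below, with $\sigma=\operatorname{diag}(\frac12,\frac1{2d},\dots,\frac1{2d})$, gives $\mathcal B_{\rm M}(\rho)\le2+8p(1-p)+2dp^2\le6$.

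*Noise and pooling cannot increase $\Gamma_T$.* If $Z$ is feasible in Eq. (15) and $\mathcal E$ is a channel, then $\mathcal E^\dagger(Z)$ is feasible, because $\mathcal E^\dagger$ is unital and $\mathcal E^\dagger(Z)^2\le\mathcal E^\dagger(Z^2)$. Hence $\Gamma_T(\mathcal E\circ\rho)\le\Gamma_T(\rho)$.

*Small accessible information suffices.* Measure $Q$ with one POVM $\{E_z\}$, independent of $x$, and evaluate the formula for $\mathcal B$ on the classical outcome. The supremum of the result is

$$
\mathcal B_{\rm acc}=\sup_{\{E_z\}}\Big(\sum_z\sqrt{\mathbb E_x(\operatorname{Tr}[E_z\rho(x)])^2}\Big)^2. \tag{16}
$$

Its logarithm is the accessible 2-Rényi information.

**Theorem 4.** *For every embedding, input distribution and $T$,*

$$
\Gamma_T\le\sqrt2\,(\mathcal B_{\rm acc}/T)^{1/4}. \tag{17}
$$

*The exponent $1/4$ cannot be increased, whatever the constant in front.*

## V. Applications

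### A. Scrambling embeddings

Let the states $\rho(x)$ be pure and form a 2-design in dimension $D\ge2$, as uniformly random stabilizer states do. Appendix C shows that

$$
\mathcal B=D,\qquad\Lambda_T=\min\{1,\sqrt{D/T}\},\qquad\mathcal B_{\rm acc}\le2. \tag{18}
$$

The bounds (1), (12) and (13) are therefore vacuous for $T\le D$. In contrast, up to universal constants,

$$
\mathcal G_T^*\asymp\begin{cases}T^{-1/2},&T\le D,\\ D^{-1/2},&D\le T\le D^2,\\ \sqrt{D/T},&T\ge D^2.\end{cases} \tag{19}
$$

This gap reflects a real failure of empirical risk minimization. For $D$ divisible by 8 and $T=D/8$, Appendix C gives a binary labelling rule for which every empirical risk minimizer has

$$
\mathbb E\,\mathcal G(\Pi^{\mathcal T})\ge\frac1{128},\qquad\text{whereas}\qquad\mathcal G_T^*\le\frac8{\sqrt D}. \tag{20}
$$

The bounds also separate for embeddings that carry useful features. Let $\rho(x,z)=\rho_0(x)\otimes\psi(z)$, where $\psi(z)$ is an independent 2-design in dimension $D$ and $\rho_0$ has generalization bound $\mathcal B_0$. Then $\mathcal B=D\mathcal B_0$. The surrogate $\rho_0(x)\otimes\mathbb 1/D$ and Eq. (C2), applied at fixed $x$, give $\Gamma_T\le\sqrt{\mathcal B_0/T}+D^{-1/2}$. Thus the minimization in Eq. (6) does at least as well as discarding the scrambled register.

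### B. A hidden partition

Some information about $P(x)$ is necessary to reach $\Gamma_T$. Split $\{1,\dots,D\}$ into unknown halves $S_+$ and $S_-$. Draw a uniform class $y=\pm1$, draw $x=(i_1,\dots,i_k)$ uniformly from $S_y^k$, and set $\rho(x)=k^{-1}\sum_l|i_l\rangle\langle i_l|$.

Let $\tau(x)$ be maximally mixed on the half containing $x$. Then $\mathcal B_{\rm M}(\tau)\le2$, and a variance estimate gives $\|\rho-\tau\|_{\rm obs}\le k^{-1/2}$. For $k=T$ we obtain $\Gamma_T\le3/\sqrt T$ for every partition. Since $\mathbb E_x\rho(x)^2\propto\mathbb 1$, we also have $\mathcal B=D\,\mathbb E_x\operatorname{Tr}\rho(x)^2\le D/k+2$.

Now choose the partition uniformly at random and give the learner $U$ samples, even with all their labels. At most $kU$ indices are seen. The unseen ones are exchangeable and include at least $D/2-kU$ from each half. The risk is the probability of assigning a uniform index to the wrong half, and $R(\Pi^*)=0$. Hence $\mathbb E\,\mathcal G\ge1/2-kU/D$, which is at least $1/4$ for $U\le(\mathcal B-2)/4$. The second term in Eq. (14) cannot be removed.

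## VI. Conclusions

The minimax generalization error of a fixed quantum embedding equals $\Gamma_T$ up to universal constants. Two changes lead from $I_2(X{:}Q)$ to this quantity: the divergence is measured, and the smoothing uses a single observable for all inputs. The number of classes plays no role.

Our lower bounds are worst-case over $P(c|x)$, so particular labelling rules may be easier. We have not optimized the constants, and we make no claim that the learner (8) is computationally efficient.

## Appendix A: Derivation of the main bounds

### 1. Standard tools

Throughout, $s_k$ are independent uniform signs. We use three textbook results [18, 19].

* *Symmetrization and contraction.* For a class of functions $f$ and i.i.d. samples $z_k$, $\mathbb E\sup_f[\frac1T\sum_kf(z_k)-\mathbb Ef]\le2\,\mathbb E\sup_f\frac1T\sum_ks_kf(z_k)$. The right side does not increase if every $f$ is composed with a fixed 1-Lipschitz function.
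* *McDiarmid's inequality.* If changing one of $T$ independent samples changes $\Phi$ by at most $2/T$, then $\Phi\le\mathbb E\Phi+\sqrt{2\ln(1/\delta)/T}$ with probability at least $1-\delta$.
* *Gaussian Poincaré inequality.* For a standard Gaussian vector $g$ and Lipschitz $F$, $\operatorname{Var}F(g)\le\mathbb E|\nabla F(g)|^2$.

We also need two facts about Hermitian operators. Clipping the spectrum of $H$ to $[-a,a]$ and using $|t|-a\le t^2/(4a)$ gives

$$
H=H_a+H',\qquad\|H_a\|_\infty\le a,\qquad H'^2\le\frac{H^4}{16a^2}. \tag{A1}
$$

Expanding $\sum_{j,k}[M_j,M_k]^\dagger[M_j,M_k]\ge0$ gives

$$
\sum_{j,k}M_jM_kM_jM_k\le\sum_{j,k}M_jM_k^2M_j. \tag{A2}
$$

The same holds with both sums restricted to $j\ne k$.

### 2. Dual forms

For a full-rank state $\sigma$ with eigenvalues $\sigma_i$, define in its eigenbasis the Hilbertian norm $\|A\|_\sigma^2=\sum_{i,j}2|A_{ij}|^2/(\sigma_i+\sigma_j)$. For Hermitian $M$ we have $\operatorname{Tr}[\sigma M^2]=\sum_{i,j}\frac12(\sigma_i+\sigma_j)|M_{ij}|^2$. The Cauchy–Schwarz inequality then gives

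$$
\operatorname{Tr}[MA]\le\sqrt{\operatorname{Tr}[\sigma M^2]}\ \|A\|_\sigma,\qquad\text{and so}\qquad\|A\|_1\le\|A\|_\sigma. \tag{A3}
$$

**Lemma 1.** $\mathcal B_{\rm M}(\tau)=\inf_\sigma\mathbb E_x\|\tau(x)\|_\sigma^2$.

*Proof.* The convex program (4) is strictly feasible at $Z=0$, so Lagrange duality gives

$$
\sqrt{\mathcal B_{\rm M}(\tau)}=\inf_{S\ge0}\Big\{\operatorname{Tr}S+\mathbb E_x\sup_M\big(\operatorname{Tr}[M\tau(x)]-\operatorname{Tr}[SM^2]\big)\Big\}.
$$

Adding $\varepsilon\mathbb 1$ to $S$ raises the objective by at most $\varepsilon D$. We may therefore take $S=t\sigma$ with $t>0$ and $\sigma$ of full rank. Completing the square turns the objective into $t+\mathbb E_x\|\tau(x)\|_\sigma^2/(4t)$. Minimizing over $t$ proves the claim. $\square$

For a state $\omega$, $\log_2\|\omega\|_\sigma^2$ is the measured divergence $D_2^{\rm M}(\omega\|\sigma)$ [10, 20]. Hence $\mathcal B_{\rm M}(\rho)=2^{I_2^{\rm M}(X:Q)}$, where $I_\alpha^{\rm M}=\inf_\sigma D_\alpha^{\rm M}(\rho_{XQ}\|\rho_X\otimes\sigma)$ and $\rho_{XQ}=\sum_xP(x)|x\rangle\langle x|\otimes\rho(x)$. Since $2/(\sigma_i+\sigma_j)\le(\sigma_i^{-1}+\sigma_j^{-1})/2$, we also get

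$$
\mathcal B_{\rm M}(\rho)\le\inf_\sigma\operatorname{Tr}[\sigma^{-1}\mathbb E_x\rho(x)^2]=\mathcal B.
$$

Each of Eqs. (6) and (7) is the infimal convolution of two norms on a finite-dimensional space. The dual unit ball of such a convolution is the intersection of the two dual unit balls, which proves Eq. (15). Choosing $Z(x)=\mathbb 1/\sqrt T$ gives $\Gamma_T\ge T^{-1/2}$.

To prove Eq. (13), let $Z$ be feasible for $\Lambda_T$. Measure $\rho_{XQ}$ and $\rho_X\otimes\sigma$ in an eigenbasis of $\sum_x|x\rangle\langle x|\otimes Z(x)$. Call the outcome distributions $p,q$ and the eigenvalues $z$. With $\beta=\alpha/(\alpha-1)\ge2$, Hölder's inequality gives

$$
\langle Z,\rho\rangle\le\Big(\sum p^\alpha q^{1-\alpha}\Big)^{1/\alpha}\Big(\sum q|z|^\beta\Big)^{1/\beta}.
$$

Since $\sum q|z|^\beta\le\sum qz^2\le1/T$, Eq. (13) follows.

### 3. Rademacher complexity and upper bounds

Define

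$$
\mathcal C_T(\tau)=\mathbb E\max_{\{M_c\}}\frac1T\sum_ks_k\operatorname{Tr}[M_{c_k}\tau(x_k)],
$$

where the $M_c$ are Hermitian with $\sum_cM_c^2\le\mathbb 1$. This includes all POVMs. With a single class, $\mathcal C_T(\tau)=\mathbb E\|\frac1T\sum_ks_k\tau(x_k)\|_1$.

**Lemma 2.** *For any number of classes, including one, $\mathcal C_T(\tau)\le\sqrt{\mathcal B_{\rm M}(\tau)/T}$ and $\mathcal C_T(\rho)\le\Lambda_T$.*

*Proof.* Let $Q_c=\frac1T\sum_k\delta_{c,c_k}s_k\tau(x_k)$. By Eq. (A3) and the Cauchy–Schwarz inequality,

$$
\sum_c\operatorname{Tr}[M_cQ_c]\le\Big(\sum_c\|Q_c\|_\sigma^2\Big)^{1/2}.
$$

Averaging over the signs removes all cross terms, so $\mathbb E\sum_c\|Q_c\|_\sigma^2=\mathbb E_x\|\tau(x)\|_\sigma^2/T$. Jensen's inequality and Lemma 1 give the first claim. The second follows from $\mathcal C_T(\rho)\le\|\rho-\tau\|_{\rm tr}+\mathcal C_T(\tau)$. $\square$

*Proof of the upper bounds in Theorem 1 and of Theorem 2(a).* Fix any surrogate $\tau$. Let $\Delta=\rho-\tau$ and $f_\Pi(c,x)=\operatorname{clip}(\operatorname{Tr}[\Pi_c\tau(x)])$.

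Clipping cannot increase the distance to $\operatorname{Tr}[\Pi_c\rho(x)]\in[0,1]$. Moreover, $\max_c|a_c|\le\mathbb E_s|\sum_cs_ca_c|$ for real numbers $a_c$, and $-\mathbb 1\le\sum_cs_c\Pi_c\le\mathbb 1$. Therefore every POVM satisfies

$$
\big|\mathbb Ef_\Pi-(1-R(\Pi))\big|\le\mathbb E_s\mathbb E_x\Big|\operatorname{Tr}\Big[\sum_cs_c\Pi_c\,\Delta(x)\Big]\Big|\le\|\Delta\|_{\rm obs}.
$$

Write $\hat{\mathbb E}$ for the average over the training set. The rule (8) ensures $\hat{\mathbb E}f_{\hat\Pi}\ge\hat{\mathbb E}f_{\Pi^*}$, so

$$
R(\hat\Pi)-R(\Pi^*)\le2\|\Delta\|_{\rm obs}+\Phi,\qquad\Phi=\max_\Pi\,(\hat{\mathbb E}-\mathbb E)(f_\Pi-f_{\Pi^*}). \tag{A4}
$$

The term $(\hat{\mathbb E}-\mathbb E)f_{\Pi^*}$ has mean zero, so symmetrization and contraction give $\mathbb E\Phi\le2\mathcal C_T(\tau)$. Changing one sample changes $\Phi$ by at most $2/T$, so McDiarmid's inequality applies.

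If $\tau$ minimizes Eq. (6), Lemma 2 yields Eq. (10) and $\mathbb E\,\mathcal G\le2\Gamma_T$. If $\tau=\rho$, the rule (8) is empirical risk minimization, and Lemma 2 yields Theorem 2(a). $\square$

### 4. Lower bound

For a real function $h$ of the input, let $A_h=\mathbb E_x[h(x)\rho(x)]$. When $h$ is random, let $\nu(h)$ be the least $a\ge0$ such that

$$
\mathbb E\,h(x)^2\le a^2\ \text{ for all }x,\qquad\mathbb E\big(\mathbb E_x[f(x)h(x)]\big)^2\le\frac{a^2}T\,\mathbb E_xf(x)^2\ \text{ for all real }f.
$$

Let $V$ be the supremum of $\mathbb E\operatorname{Tr}[HA_h]$ over all jointly distributed pairs $(h,H)$ with $H$ Hermitian, $\nu(h)\le1$ and $\mathbb EH^2\le\mathbb 1$. By homogeneity, every pair with finite second moments obeys

$$
\mathbb E\operatorname{Tr}[HA_h]\le V\,\nu(h)\,\|\mathbb EH^2\|_\infty^{1/2},\qquad\mathbb E\|A_h\|_1\le V\,\nu(h). \tag{A5}
$$

The second inequality is the case $H=\operatorname{sign}A_h$.

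The objective and constraints depend only on the second-moment matrix of the finite-dimensional real vector $(h,H)$. The feasible matrices form a compact set, and each is realized by a centred Gaussian vector. Hence $V$ is attained by a pair

$$
h(x)=g\cdot u(x),\qquad H=\sum_jg_jM_j, \tag{A6}
$$

with $g$ a standard Gaussian vector. For pairs of this form, the objective is $\sum_j\mathbb E_xu_j(x)\operatorname{Tr}[M_j\rho(x)]$ and the constraints read

$$
|u(x)|\le1,\qquad\mathbb E_x\,u(x)u(x)^{\mathsf T}\le\mathbb 1/T,\qquad\sum_jM_j^2\le\mathbb 1. \tag{A7}
$$

By taking adjoints, the middle constraint is equivalent to $|\mathbb E_x[fu]|^2\le\mathbb E_xf^2/T$ for all $f$.

**Lemma 3.** $\Gamma_T\le\sqrt2\,V$.

*Proof.* Let $Z(x)=\sum_jp_j\xi_j(x)N_j\in\mathcal S$ attain $\Gamma_T$ in Eq. (15). Put $u_j=\sqrt{p_j}\,\xi_j$ and $M_j=\sqrt{p_j}\,N_j$. Then $Z=\sum_ju_jM_j$, $|u(x)|\le1$ and $\sum_jM_j^2\le\mathbb 1$.

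An orthogonal change of the index $j$ preserves these three relations, so we may assume $\mathbb E_xu_iu_j=\mu_j\delta_{ij}$. Then $\sum_j\mu_jM_j^2=\mathbb E_xZ^2\le\mathbb 1/T$. With $t_j=\sqrt{1+T\mu_j}$, the families $u_j/t_j$ and $t_jM_j/\sqrt2$ satisfy Eq. (A7) and have objective $\Gamma_T/\sqrt2$. $\square$

From now on $(h,H)$ is an optimal pair (A6). We use only two classes, written $y=\pm1$, with the random labelling rule

$$
P(y|x)=\frac{1+y\,\eta(x)}2,\qquad\eta(x)=\sin(\lambda h(x)),\qquad\lambda=\frac14. \tag{A8}
$$

Merging the other outcomes of a POVM into one of these classes cannot increase its risk. We may thus assume that the learner returns $\hat\Pi_\pm=(\mathbb 1\pm\hat M)/2$ with $\|\hat M\|_\infty\le1$. Its risk is $\frac12(1-\operatorname{Tr}[\hat MA_\eta])$, so

$$
\mathcal G=\tfrac12\big(\|A_\eta\|_1-\operatorname{Tr}[\hat MA_\eta]\big). \tag{A9}
$$

The next two lemmas bound the two terms.

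**Lemma 4.** *We have $\nu(\eta)\le\lambda$ and $m:=\mathbb E\|A_\eta\|_1\ge0.1308\,V$.*

*Proof.* Let $\phi$ be odd, smooth and Lipschitz. Then $\phi(h(x))$ has mean zero. The Poincaré inequality and Eq. (A7) give $\mathbb E\phi(h(x))^2\le\mathbb E\phi'(h(x))^2$ and

$$
\mathbb E\big(\mathbb E_x[f\phi(h)]\big)^2\le\mathbb E\big|\mathbb E_x[f\phi'(h)u]\big|^2\le\frac1T\,\mathbb E_x\big[f^2\,\mathbb E\phi'(h)^2\big].
$$

Thus $\nu(\phi\circ h)^2\le\max_x\mathbb E\phi'(h(x))^2$. In particular $\nu(\eta)\le\lambda$. Using $0\le1-\cos t\le t^2/2$ and $\mathbb Eh(x)^4\le3$, we also get $\nu(\lambda h-\eta)\le\sqrt3\lambda^3/2$.

Next we truncate $H$, following Ref. [16]. Wick's formula and Eq. (A2) give

$$
\mathbb EH^4=\sum_{j,k}\big(M_j^2M_k^2+M_jM_k^2M_j+M_jM_kM_jM_k\big)\le3\cdot\mathbb 1.
$$

Apply Eq. (A1) with $a=\sqrt3/2$, so that $\mathbb EH'^2\le\mathbb 1/4$. By Eq. (A5),

$$
V=\mathbb E\operatorname{Tr}[H_aA_h]+\mathbb E\operatorname{Tr}[H'A_h]\le\frac{\sqrt3}2\,\mathbb E\|A_h\|_1+\frac V2.
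$$

Hence $\mathbb E\|A_h\|_1\ge V/\sqrt3$. The triangle inequality and Eq. (A5) now give

$$
m\ge\lambda\,\mathbb E\|A_h\|_1-\mathbb E\|A_{\lambda h-\eta}\|_1\ge\Big(\frac\lambda{\sqrt3}-\frac{\sqrt3\lambda^3}2\Big)V\ge0.1308\,V.\qquad\square
$$

**Lemma 5.** *Every learner satisfies $\mathbb E\operatorname{Tr}[\hat MA_\eta]\le\lambda^2V$.*

*Proof.* The argument bounds a Fisher information, in the spirit of the van Trees inequality [21]. By linearity we may average over the learner's own randomness, so that $\hat M$ is a function of $\mathcal T$.

Given $g$, a sample $(y,x)$ has probability $w_g(y,x)^2$, where

$$
w_g(y,x)=\sqrt{P(x)}\,\cos\Big(\frac\pi4-\frac{y\lambda}2\,g\cdot u(x)\Big).
$$

The vector $w_g$ has unit norm. Its derivative along a unit direction $v$ is therefore orthogonal to it, and has squared norm $\frac{\lambda^2}4\mathbb E_x(v\cdot u)^2\le\lambda^2/(4T)$. Consequently $q_g=w_g^{\otimes T}$ satisfies $|\partial_vq_g|\le\lambda/2$. For any real function $F$ of the training set,

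$$
\big|\partial_v\mathbb E[F|g]\big|=2\Big|\sum_{\mathcal T}F\,q_g\,\partial_vq_g\Big|\le\lambda\sqrt{\mathbb E[F^2|g]}.
$$

The Poincaré inequality gives $\operatorname{Var}(\mathbb E[F|g])\le\lambda^2\,\mathbb EF^2$.

Apply this to the real and imaginary parts of each component of $\hat M|\psi\rangle$, for a unit vector $|\psi\rangle$, and sum. With $W=\mathbb E[\hat M|g]-\mathbb E\hat M$, we obtain $\langle\psi|\mathbb EW^2|\psi\rangle\le\lambda^2$. Since $\mathbb EA_\eta=0$, Eq. (A5) and Lemma 4 give

$$
\mathbb E\operatorname{Tr}[\hat MA_\eta]=\mathbb E\operatorname{Tr}[WA_\eta]\le V\nu(\eta)\lambda\le\lambda^2V.\qquad\square
$$

*Proof of the lower bound in Eq. (9).* Average Eq. (A9) over $g$ and the training set. Lemmas 3–5 give

$$
\mathbb E\,\mathcal G\ge\frac m2-\frac V{32}\ge0.034\,V\ge\frac{\Gamma_T}{42}. \tag{A10}
$$

The worst-case error of the learner is at least this average. $\square$

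*Proof of Eq. (11).* Let $r=\min\{1,\sqrt{\ln(1/\delta)/T}\}$, and note that $r\ge T^{-1/2}$. We exhibit two thresholds, each of which $\mathcal G$ reaches with probability greater than $\delta$ under some labelling rule.

First use the rule (A8). The function $g\mapsto\|A_\eta\|_1$ is Lipschitz with constant $\lambda/\sqrt T$, because $\|A_\eta-A_{\eta'}\|_1\le\lambda\,\mathbb E_x|(g-g')\cdot u|$. By the Poincaré inequality,

$$
\mathbb E(\|A_\eta\|_1-m)_+=\tfrac12\,\mathbb E\big|\|A_\eta\|_1-m\big|\le\frac1{8\sqrt T}.
$$

Let $t=V/50-1/(8\sqrt T)$. If $t>0$, the bound $\mathcal G\le\|A_\eta\|_1$ gives

$$
\mathbb E\,\mathcal G\le t+m\Pr(\mathcal G\ge t)+\frac1{8\sqrt T}.
$$

Combining this with Eq. (A10) and Lemma 4,

$$
\Pr(\mathcal G\ge t)\ge\frac12-\frac{1/32+1/50}{0.1308}>\frac1{10}.
$$

For $t\le0$ the same conclusion is trivial. It therefore holds for some fixed $g$, and Lemma 3 gives $t\ge\Gamma_T/71-r/8$.

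Second, use Le Cam's two-point method with the constant rules $\eta\equiv\pm b$, where $(1-b^2)^T=5\delta$. By Eq. (A9), the errors of any output under the two rules add up to $b$. If $p_\pm$ are the two laws of $\mathcal T$, then

$$
\sum_\pm\Pr\nolimits_\pm(\mathcal G\ge b/2)\ge\sum_{\mathcal T}\min\{p_+,p_-\}\ge\frac12\Big(\sum_{\mathcal T}\sqrt{p_+p_-}\Big)^2=\frac{(1-b^2)^T}2>2\delta.
$$

For $\delta\le1/10$ we have $\ln\frac1{5\delta}\ge0.3\ln\frac1\delta$. Together with $1-e^{-z}\ge0.63\min\{1,z\}$, this gives $b/2\ge r/5$.

Finally, $\max\{\Gamma_T/71-r/8,\ r/5\}\ge(\Gamma_T+r)/125$, which proves Eq. (11). $\square$

## Appendix B: Further bounds

### 1. Concave bounds

*Proof of Theorem 2(b).* By Lemma 1, $\Lambda_T$ is an infimum over $(\tau,\sigma)$ of concave functions of $P$, so it is concave.

Let $\hat P$ be the empirical distribution of $x_1,\dots,x_T$, and let $A=\frac1T\sum_ks_k\rho(x_k)$. For any decomposition $\rho=\Delta+\tau$, Eq. (A3) gives

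$$
\mathbb E_s\|A\|_1\le\max_M\frac1T\sum_k\big|\operatorname{Tr}[M\Delta(x_k)]\big|+\frac1T\Big(\sum_k\|\tau(x_k)\|_\sigma^2\Big)^{1/2}.
$$

Optimizing over $\tau$ and $\sigma$ yields $\mathbb E_s\|A\|_1\le\Gamma_T(\hat P)$. By concavity and Theorem 1,

$$
F(P)\ge\mathbb EF(\hat P)\ge\mathbb E\|A\|_1/42.
$$

Since $42\sqrt{11}<140$, it remains to show that $\mathbb E\|A\|_1\ge\Lambda_T/\sqrt{11}$. This is a trace-norm inequality of noncommutative Rosenthal type [22], which we prove directly.

Let $Z$ attain $\Lambda_T$ in Eq. (15). Put $Z_k=Z(x_k)$ and $H=\sum_ks_kZ_k$, so that $\mathbb E\operatorname{Tr}[HA]=\Lambda_T$. Write $H=s_1Z_1+S$. Then $\mathbb ES^2\le\mathbb 1$. Independence, $Z_k^4\le Z_k^2$ and Eq. (A2) give

$$
\mathbb ES^4=\sum_k\mathbb EZ_k^4+\sum_{j\ne k}\mathbb E\big(Z_j^2Z_k^2+Z_jZ_k^2Z_j+Z_jZ_kZ_jZ_k\big)\le4\cdot\mathbb 1,
$$

where the indices run from $2$ to $T$. The expansion of $\mathbb E[H^4|x_1]$ consists of $Z_1^4$, $\mathbb ES^4$ and six terms $Z_1^i\,\mathbb E[SZ_1^jS|x_1]\,Z_1^l$ with $i+j+l=2$. Each of the six has norm at most one. Hence $\mathbb E[H^4|x_1]\le11\cdot\mathbb 1$.

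Apply Eq. (A1) with $a=\sqrt{11}/2$, so that $\mathbb E[H'^2|x_1]\le\mathbb 1/4$. Let $Z'(x)=\mathbb E[s_1H'|x_1=x]$. Jensen's inequality gives $Z'(x)^2\le\mathbb 1/4$. For any $|\psi\rangle$, the random vectors $s_kZ'(x_k)|\psi\rangle$ are the projections of $H'|\psi\rangle$ onto the mutually orthogonal subspaces $\{s_kv(x_k)\}$ of $L^2$. Bessel's inequality thus gives $T\,\mathbb E_xZ'^2\le\mathbb EH'^2\le\mathbb 1/4$.

It follows that $2Z'$ is feasible for $\Lambda_T$. By symmetry among the samples, $\mathbb E\operatorname{Tr}[H'A]=\langle Z',\rho\rangle\le\Lambda_T/2$. Therefore $\Lambda_T\le a\,\mathbb E\|A\|_1+\Lambda_T/2$, as required. $\square$

### 2. Unlabelled data

*Proof of Theorem 3.* Give all $U$ inputs labels, most of them hidden from the learner. Let $R_U$ be the empirical risk on this pool and $\hat P$ its input distribution. Symmetrization and Lemma 2 give

$$
\mathbb E\,\mathcal G(\hat\Pi)\le\mathbb E\big[R_U(\hat\Pi)-R_U(\Pi^*)\big]+2\Lambda_U.
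$$

Condition on the unordered pool. The surrogate is then fixed, and the labelled pairs are a sample drawn without replacement. The argument of Appendix A3 did not use the optimality of $\Pi^*$, so Eq. (A4) applies with the pool as the population.

The function $\Phi$ is convex in the vector of sample counts, so its mean is at most its mean under sampling with replacement [23]. Indeed, draw $T$ indices with replacement and complete the distinct ones at random to a set of size $T$. This set is uniform, and given the set, the mean count vector is its indicator. Jensen's inequality gives the comparison. Appendix A3 now yields

$$
\mathbb E\big[R_U(\hat\Pi)-R_U(\Pi^*)\big]\le2\,\mathbb E\,\Gamma_T(\hat P).
$$

Let $\rho=\Delta+\tau$ be optimal for $\Gamma_T(P)$, and use this decomposition for $\hat P$. By Lemma 1 and Jensen's inequality, the complexity term has mean at most $\sqrt{\mathcal B_{\rm M}(\tau)/T}$. Symmetrization, contraction and the one-class case of Lemma 2 give

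$$
\mathbb E\|\Delta\|_{{\rm obs},\hat P}\le\|\Delta\|_{\rm obs}+2\,\mathcal C_U(\Delta)\le\|\Delta\|_{\rm obs}+2\Lambda_U+2\sqrt{\mathcal B_{\rm M}(\tau)/U}.
$$

Since $U\ge T$, we obtain $\mathbb E\,\Gamma_T(\hat P)\le3\Gamma_T+2\Lambda_U$. Combining the estimates proves Eq. (14). $\square$

### 3. Accessible information

*Proof of Theorem 4.* We use the pretty good measurement, as König and Terhal [24] did for one-bit extractors. Let $\bar\rho=\mathbb E_x\rho(x)$ and $E_z=P(z)\bar\rho^{-1/2}\rho(z)\bar\rho^{-1/2}$, with inverses taken on the support. Together with the projector onto $\ker\bar\rho$, which never occurs as an outcome, these operators form a POVM.

For the optimal pair (A6), the Cauchy–Schwarz inequality gives

$$
V^2\le\mathbb E\operatorname{Tr}\big[(\bar\rho^{1/2}H)^2\big]\ \mathbb E\operatorname{Tr}\big[(\bar\rho^{-1/2}A_h)^2\big].
$$

The first factor is at most $\mathbb E\operatorname{Tr}[\bar\rho H^2]\le1$. The second equals

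$$
\sum_z\mathbb E_x\big[\operatorname{Tr}[E_z\rho(x)]\ u(x)\cdot u(z)\big].
$$

By Eq. (A7), $\mathbb E_x(u(x)\cdot u(z))^2\le1/T$ for each $z$. Applying Cauchy–Schwarz in $x$ gives $V^2\le\sqrt{\mathcal B_{\rm acc}/T}$, and Lemma 3 proves Eq. (17).

For sharpness, take a 2-design and $T=D^2$. Eqs. (9), (18) and (19) give $\mathcal B_{\rm acc}\le2$ and $\Gamma_T\asymp T^{-1/4}$. $\square$

## Appendix C: Calculations for 2-designs

A pure-state 2-design satisfies $\mathbb E_x\rho(x)=\mathbb 1/D$ and

$$
\mathbb E_x\operatorname{Tr}[M\rho(x)]\operatorname{Tr}[N\rho(x)]=\frac{\operatorname{Tr}M\operatorname{Tr}N+\operatorname{Tr}[MN]}{D(D+1)}. \tag{C1}
$$

*Proof of Eq. (18).* Purity gives $\mathcal B=D$. The choice $Z=\min\{1,\sqrt{D/T}\}\,\rho$ in Eq. (15) attains the upper bound $\min\{1,\sqrt{\mathcal B/T}\}$ on $\Lambda_T$. For $E\ge0$, Eq. (C1) gives $\mathbb E_x(\operatorname{Tr}[E\rho(x)])^2\le2(\operatorname{Tr}E/D)^2$, so $\mathcal B_{\rm acc}\le2$. $\square$

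*Proof of Eq. (19).* Applying Eq. (C1) to the traceless part of $M$ gives

$$
\mathbb E_x\big(\operatorname{Tr}[M(\rho(x)-\mathbb 1/D)]\big)^2\le\frac1{D+1}\qquad\text{for }\|M\|_\infty\le1. \tag{C2}
$$

The surrogates $\mathbb 1/D$ and $\rho$ therefore give $\Gamma_T\le\min\{D^{-1/2}+T^{-1/2},\sqrt{D/T}\}$.

For the lower bound, take an orthogonal basis of $D^2-1$ traceless Hermitian operators with $\operatorname{Tr}M_j^2=D/(D^2-1)$. Then $\sum_jM_j^2=\mathbb 1$ and $\sum_j(\operatorname{Tr}[M_j\rho(x)])^2=1/(D+1)$. Set

$$
u_j(x)=\kappa\operatorname{Tr}[M_j\rho(x)],\qquad\kappa^2=(D+1)\min\{1,(D^2-1)/T\}.
$$

By Eq. (C1), $\mathbb E_xu_iu_j=\kappa^2\delta_{ij}/[(D+1)(D^2-1)]$, so Eq. (A7) holds. Hence

$$
V\ge\frac\kappa{D+1}=\min\Big\{\frac1{\sqrt{D+1}},\sqrt{\frac{D-1}T}\Big\}.
$$

Eqs. (9) and (A10), together with $\Gamma_T\ge T^{-1/2}$, complete the proof. $\square$

*Proof of Eq. (20).* The bound on $\mathcal G_T^*$ follows from $\Gamma_T\le D^{-1/2}+T^{-1/2}$.

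For the other bound, let $y=+1$ with probability $3/4$, independently of $x$. Eq. (A9) becomes $\mathcal G=\frac14(1-\operatorname{Tr}\hat M/D)$. Every empirical risk minimizer has $\hat M=-\mathbb 1$ on the negative eigenspace of $\sum_ky_k\rho(x_k)$. If this space has dimension $n_-$, then $\mathcal G\ge n_-/(2D)$.

Write $\sum_ky_k\rho(x_k)=\Psi Y\Psi^\dagger$, where the columns of $\Psi$ are the training vectors and $Y=\operatorname{diag}(y_k)$. Let $K=\Psi^\dagger\Psi$, and let $T_-$ be the number of negative labels. The range of $\Psi^\dagger$ meets the negative eigenspace of $Y$ in dimension at least $T_-+\operatorname{rank}K-T$, so $n_-$ is at least this number. Moreover,

$$
\operatorname{rank}K\ge2\operatorname{Tr}K-\operatorname{Tr}K^2,\qquad\operatorname{Tr}K=T,\qquad\mathbb E\operatorname{Tr}K^2\le T+T^2/D.
$$

Hence $\mathbb E\,n_-\ge T/4-T^2/D$. At $T=D/8$ this equals $D/64$, so $\mathbb E\,\mathcal G\ge1/128$. $\square$
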